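# Integrality and total unimodularity in an image segmentation model

Claude

*Autonomous unpublished manuscript*

**Abstract**

The main theorem of a 1998 report by Dahl, Storvik and Fadnes concerns a linear relaxation of the image segmentation problem. It states that the coefficient matrix is totally unimodular, and hence the polytope integral, if there are two classes or the image graph is a tree. We prove the integrality statement in full by a short argument that only compares coordinates of a vertex. The unimodularity statement is false for trees: it fails for the star with three leaves and three classes. We prove that, with three or more classes, the polytope is integral exactly for forests, and the matrix is totally unimodular exactly for disjoint unions of paths. With at most two classes, both properties hold for every graph.

**Keywords:** Integer programming, image segmentation, integral polytopes, total unimodularity.

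## 1 Introduction

To segment an image is to give each pixel a class, so that the classes fit the observed data and neighboring pixels tend to agree. Dahl, Storvik and Fadnes [1] formulate this task as an integer program on a graph $G$ with class set $K$. Their main structural result, Theorem 4.2, assumes that $|K|=2$ or that $G$ is a tree. It concludes that the coefficient matrix $\mathbf M$ is totally unimodular (TU), and therefore that the polytope $P_1(G)$ of the LP relaxation is integral. The tree case is argued by two rounds of pivoting in a block matrix.

That theorem cannot be proved as stated, because $\mathbf M$ need not be TU for a tree. We prove all its other assertions and determine exactly when each of the two properties holds. All references to [1] are to the 1998 report; we have not examined the text of the later journal version.

Integrality itself follows from known results. The two-class problem reduces to a minimum cut [4], and for this case the proof in [1] is short and correct. For trees, the simplest correct proof we know has two stages. First, the variables on each edge are completed to a joint distribution of two classes. Osokin, Vetrov and Kolmogorov [6, Appendix B] do this when comparing the Kleinberg–Tardos relaxation [5] with the standard relaxation for graphical models. Second, these distributions are glued into a distribution on all labelings, as in Wainwright and Jordan [9, Proposition 4.1]. See [8] for an extension of the second stage to hypergraphs.

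Our proof needs neither stage. It chooses a single labeling and checks that this labeling preserves the active constraints of a given vertex. There are no auxiliary variables, distributions or determinants, and the only polyhedral fact used is that a vertex is determined by its active constraints. The choice of labeling does have precedents. For two classes it is threshold rounding, as in [5]. For trees it follows one possible outcome of the coupling construction above, working outward from a root as in Freuder's backtrack-free search [2].

Section 2 gives the model. Section 3 contains the integrality proof and the valid cases of total unimodularity. In section 4 we show that no further cases exist, and we locate the error in [1].

## 2 The segmentation model

Let $G=(V,E)$ be a finite simple graph and let $K=\{1,\dots,\kappa\}$, where $\kappa\ge1$. The first model of [1] has a class variable $x_{v,k}$ for each $v\in V$, $k\in K$, and a neighbor variable $y_{e,k}$ for each $e\in E$, $k\in K$. The polytope $P_1(G)$ is defined by

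$$
\begin{array}{lll}
\text{(i)} & y_{e,k}-x_{v,k}\le 0 & \text{for } k\in K,\ e\in E,\ v\in e;\\
\text{(ii)} & \sum_{k\in K}x_{v,k}=1 & \text{for } v\in V;\\
\text{(iii)} & \mathbf x\ge\mathbf 0,\ \mathbf y\ge\mathbf 0. &
\end{array}\tag{1}
$$

These constraints imply the upper bounds $\mathbf x\le\mathbf 1$ and $\mathbf y\le\mathbf 1$ that are also listed in [1]. We write $\mathbf M$ for the coefficient matrix of (1)(i)–(ii). A polytope is *integral* if all its vertices are integral, and a matrix is TU if all its subdeterminants lie in $\{-1,0,1\}$. A single node counts as a path.

## 3 Properties of the model

### 3.1 Integrality

**Theorem 3.1** *If $\kappa\le2$ or $G$ is a forest, then $P_1(G)$ is integral.*

**Proof.** Let $(\mathbf x,\mathbf y)$ be a vertex. We choose a class $c_v$ for each node $v$ so that $x_{v,c_v}>0$ and, for every ordered pair $u,v$ of neighbors,

$$
c_u\ne c_v\quad\Longrightarrow\quad x_{u,c_u}>x_{v,c_u}.\tag{2}
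$$

If $\kappa\le2$, let $c_v$ be the smallest $k$ with $x_{v,k}>0$. Then $c_u=1$ and $c_v=2$ give $x_{u,1}>0=x_{v,1}$ and $x_{v,2}=1>x_{u,2}$, as required.

If $G$ is a forest, root each component and give each root $r$ any class with $x_{r,c_r}>0$. Let $v$ be a child of a node $u$ with $c_u=k$. If $x_{v,k}\ge x_{u,k}$, put $c_v=k$. Otherwise, (1)(ii) gives a class $l$ with $x_{v,l}>x_{u,l}$, and we put $c_v=l$. In both cases $x_{v,c_v}>0$, and (2) holds for $u,v$ in both orders.

Now define a $(0,1)$-point $(\hat{\mathbf x},\hat{\mathbf y})$ of $P_1(G)$ by

$$
\hat x_{v,k}=1\iff c_v=k,\qquad
\hat y_{[u,v],k}=1\iff c_u=c_v=k\ \text{ and }\ y_{[u,v],k}>0 .
$$

Every coordinate that is zero in $(\mathbf x,\mathbf y)$ is zero in this point. Suppose next that $y_{e,k}=x_{u,k}$, where $e=[u,v]$. If $c_u\ne k$, then $\hat y_{e,k}=\hat x_{u,k}=0$. If $c_u=k$, then $x_{v,k}\ge y_{e,k}=x_{u,k}>0$, so $c_v=k$ by (2), and $\hat y_{e,k}=\hat x_{u,k}=1$.

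Thus every constraint active at $(\mathbf x,\mathbf y)$ is active at $(\hat{\mathbf x},\hat{\mathbf y})$. A vertex is the only solution of its active constraints, so $(\mathbf x,\mathbf y)=(\hat{\mathbf x},\hat{\mathbf y})$. □

**Remark.** Corollary 4.3 of [1], on solving the integer programs by linear programming, uses only the integrality part of their Theorem 4.2. It therefore remains valid, as does its extension to arbitrary objective coefficients in the first model.

The second model of [1] has one variable $y'_e$ for each edge. Its polytope $P_2(G)$ is given by (1)(ii), $\mathbf x\ge\mathbf 0$, and $0\le y'_e\le1-|x_{u,k}-x_{v,k}|$ for all $e=[u,v]\in E$ and $k\in K$. Their Theorem 4.4 also follows at once.

**Corollary 3.2** *If $\kappa=2$, then $P_2(G)$ is integral for every graph $G$.*

**Proof.** By (1)(ii), both upper bounds on $y'_e$ equal $\min\{x_{u,1},x_{v,1}\}+\min\{x_{u,2},x_{v,2}\}$. Hence $P_2(G)$ is the image of $P_1(G)$ under the linear map that keeps $\mathbf x$ and sets $y'_e=y_{e,1}+y_{e,2}$. Each vertex of the image is the image of a vertex, so Theorem 3.1 applies. □

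### 3.2 Total unimodularity

We use the criterion of Ghouila-Houri [3] (see [7, Theorem 19.3]): a matrix is TU if and only if the rows in every set of rows can be given signs $\pm1$ so that their signed sum has all entries in $\{-1,0,1\}$. By transposition, the same holds for columns.

In the next proof, the signs for two classes are those of [1]. The signs for paths adapt the usual alternating signs for interval matrices.

**Theorem 3.3** *If $\kappa\le2$ or every component of $G$ is a path, then $\mathbf M$ is TU.*

**Proof.** Suppose $\kappa\le2$. Give the columns of class 1 the sign $+1$ and those of class 2 the sign $-1$. Each row then has at most one entry $1$ and at most one entry $-1$, so the criterion holds for every set of columns.

Suppose every component is a path. Number the nodes $1,\dots,n$ so that each edge has the form $e=[i,i+1]$. Written as linear forms, the rows of $\mathbf M$ are

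$$
A_i=\sum_k x_{i,k},\qquad L_{i,k}=y_{e,k}-x_{i,k},\qquad R_{i,k}=y_{e,k}-x_{i+1,k}.
$$

Given a set $S$ of rows, put $s_i=(-1)^{|\{j\le i\,:\,A_j\in S\}|}$. Give $A_i$ and $L_{i,k}$ the sign $s_i$, and give $R_{i,k}$ the sign $-s_i$.

Column $y_{e,k}$ receives at most two terms, and they have opposite signs. Column $x_{i,k}$ receives $s_{i-1}$ from $R_{i-1,k}$, $s_i$ from $A_i$, and $-s_i$ from $L_{i,k}$, whenever these rows exist and lie in $S$. If $A_i\notin S$, then $s_{i-1}=s_i$, and again there are at most two terms, of opposite signs. If $A_i\in S$, then $s_{i-1}=-s_i$, and the sum consists of $s_i$ and at most two terms $-s_i$. Every column sum therefore lies in $\{-1,0,1\}$. □

## 4 Three or more classes

The converses of Theorems 3.1 and 3.3 both come from the familiar system

$$
t_1+t_2=t_1+t_3=t_2+t_3=1,\tag{3}
$$

whose only solution is $t_1=t_2=t_3=\frac12$.

**Theorem 4.1** *Assume that $\kappa\ge3$.*

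*(i) If $G$ has a cycle or a node of degree at least three, then $\mathbf M$ is not TU.*

*(ii) If $G$ has a cycle, then $P_1(G)$ is not integral.*

**Proof.** (i) Choose distinct nodes $a_1,a_2,a_3$ and paths $Q_1,Q_2,Q_3$ such that $Q_k$ avoids $a_k$ and joins the other two chosen nodes. If $G$ has a cycle, take three of its nodes and the three arcs between them. Otherwise, take three neighbors of a node $w$ and the two-edge paths through $w$.

Let $\mathbf N$ be the following submatrix of $\mathbf M$.

- Its columns are $x_{v,k}$ and $y_{e,k}$, for $k=1,2,3$ and all nodes $v$ and edges $e$ of $Q_k$.
- Its rows are the rows (1)(i) for $k=1,2,3$, $e\in Q_k$ and $v\in e$, together with the rows (1)(ii) for $a_1,a_2,a_3$.

If the three paths have $q$ edges in total, counted with multiplicity, then $\mathbf N$ has $2q+3$ rows and $2q+3$ columns.

Consider the system $\mathbf N\mathbf z=\mathbf b$, where $\mathbf b$ is 0 in the rows from (1)(i) and 1 in the other three rows. The former rows say that all variables of class $k$ along $Q_k$ have a common value $t_k$. The other three rows then say (3). So the unique solution is $\mathbf z=\frac12\mathbf 1$. Thus $\mathbf N$ is nonsingular, and Cramer's rule excludes $\det\mathbf N=\pm1$. Hence $\mathbf M$ is not TU.

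(ii) Let the $Q_k$ be the three arcs of a cycle. Let $F$ be the face of $P_1(G)$ on which the rows of $\mathbf N$ from (1)(i) are active, and $x_{a_j,k}=0$ whenever this variable is not a column of $\mathbf N$. Every point of $F$, restricted to the columns of $\mathbf N$, solves $\mathbf N\mathbf z=\mathbf b$ and is therefore fractional.

It remains to show that $F$ is nonempty, since it then contains a vertex of $P_1(G)$. Set the variables of $\mathbf N$ to $\frac12$ and all others to 0. This satisfies (1)(i), (1)(iii), and (1)(ii) at $a_1,a_2,a_3$. Every other node lies on at most one arc, so its class variables sum to at most $\frac12$. Raise one of its zero class variables to make the sum 1. The resulting point lies in $F$. □

In particular, for the star with three leaves and $\kappa=3$, the matrix $\mathbf M$ has a $15\times15$ submatrix with determinant outside $\{-1,0,1\}$. This contradicts the TU assertion in case (ii) of [1, Theorem 4.2].

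**Remark.** The proof in [1] assumes that a matrix is TU if it becomes TU after a pivot, where a pivot reduces a column to a unit vector by row operations (or a row, by column operations). Such a pivot preserves total unimodularity, but it can also create it. For example, pivoting on the upper left entry gives

$$
\begin{bmatrix}1&0\\1&1\\-1&1\end{bmatrix}\longrightarrow\begin{bmatrix}1&0\\0&1\\0&1\end{bmatrix}.
$$

The second matrix is TU, whereas the last two rows of the first have determinant 2.

A graph with no cycle and no node of degree at least three is a disjoint union of paths. Theorems 3.1, 3.3 and 4.1 therefore give the corrected form of the theorem in [1].

**Corollary 4.2** *The polytope $P_1(G)$ is integral if and only if $\kappa\le2$ or $G$ is a forest. The matrix $\mathbf M$ is TU if and only if $\kappa\le2$ or every component of $G$ is a path.*

## 5 Concluding remarks

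With three or more classes, the forests that have a node of degree at least three are exactly the graphs for which $P_1(G)$ is integral although $\mathbf M$ is not TU. The star shows how this can happen. The half-integral solution of $\mathbf N\mathbf z=\mathbf b$ puts total weight $\frac32$ on the center, so it does not extend to a feasible point.

The subproblems in the two algorithms tested in [1] involve either two classes or a single row or column of the image. Both cases are covered by Theorem 3.3, so the correction does not affect those algorithms.
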